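# Augmentation Order Decides Which Styles Self-Supervised Learning Can Disentangle

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured data augmentation gives each transformation its own embedding space, trained on pairs of views that share that transformation's parameter. Existing guarantees assume that such views also share a latent style variable. However, transformations are applied in sequence and need not commute. We determine what the method learns in this case. To each scalar style we attach an exponent $r_m\in\{1,2,\dots,\infty\}$, computed from Lie brackets and the order of composition. For augmentation strength $\sigma$ and invariance weight $\lambda$, we prove that the optimal loss is
$$\sum_m\log_+(\lambda\sigma^{r_m})+O(1+\sigma\log\lambda).$$
For weak augmentations, style $m$ is kept while $\lambda\sigma^{r_m}$ is bounded, and it vanishes from the *entire* embedding when $\lambda\sigma^{r_m}$ diverges. A badly ordered pipeline can therefore disentangle all styles for $\sigma^{-1}\ll\lambda\ll\sigma^{-2}$ and lose some of them under stronger invariance. We also characterize the orders that allow exact invariance, and show that applying the shared transformation first is always optimal.

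## 1 Introduction

Data augmentations usually tell a self-supervised learner what to ignore. Xiao et al. (2021) and Eastwood et al. (2023) use them to sort information. Given $M$ transformations, they train one head to be invariant to all of them, and $M$ further heads on pairs of views in which one transformation has **the same parameter in both views**. Eastwood et al. prove that, with a joint entropy term, these heads identify the content and each scalar style. They also raise the invariance weight during training until the invariance error is close to zero.

Their model assumes that sharing a *parameter* amounts to sharing a *latent variable*. However, **the shared transformation acts on two different inputs** whenever an unshared one comes before it.

> **Example 1.1 (Zoom and Blur).** Zoom two copies of an image by different factors, then blur both with the same kernel. Measured in pixels, their sharpness differs, because the zooms rescaled the blur already present. Measured relative to the object, it also differs, because the kernel covers different fractions of the object. Had we blurred first, the second measurement would agree exactly. Standard pipelines resize first and blur later (Chen et al., 2020; Bardes et al., 2022).

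This raises a question: *how does the order of the transformations affect which styles are learned?* We answer it for scalar styles and weak augmentations generated by analytic flows.

**Structure and contributions.** Section 2 recalls the existing guarantee, and Section 3 introduces a model in which order matters. Section 4 contains the main theorems, which Section 5 applies to pipeline design. Related work is discussed in Section 6. We contribute the following:

- **Structural:** a necessary and sufficient condition for exact invariance without collapse (Theorem 4.1).
- **Quantitative:** the optimal loss, the threshold at which each style disappears, and identifiability even when paired views share no style exactly (Theorems 4.2 and 4.4).
- **Algorithmic:** an optimal ordering rule when each head has its own order, and NP-hardness when all heads use one order (Proposition 5.1).

## 2 Background: Sharing *parameters* to share *styles*

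Eastwood et al. (2023) write an observation as $x=f(c,s_1,\dots,s_M)$, where $f$ is a diffeomorphism, $c\in\mathbb R^{d_0}$ is the content, and the styles $s_m$ are scalar. A view is obtained by applying $t_1\circ\dots\circ t_M$ with random parameters. The two views of pair $0$ use independent parameters. Those of pair $m\ge1$ share the parameter of $t_m$. Head $\phi_m$ is trained to agree on pair $m$, while the joint entropy of $(\phi_0,\dots,\phi_M)$ is maximized.

In their analysis, $t_m$ replaces $s_m$ by a draw from a kernel $p(\tilde s_m\mid s_m)$, and pair $m$ shares this draw. If the content and perturbed styles are independent, they conclude that minimizers recover $c$ and each $s_m$ up to invertible maps. These kernels act on separate coordinates, so order plays no role.

## 3 Our Framework: Treating augmentations as *ordered* flows

### 3.1 Data and transformations

We absorb $f$ into the encoder and work with $z=(c,s)\in\mathcal Z=(0,1)^d$, where $d=d_0+M$. Transformation $t_m^u$ is the time-$u$ flow of a vector field $X_m$. We write $Xg$ for the derivative of $g$ along $X$, and $[X,Y]=XY-YX$.

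Call $m$ **separable** if the pointwise span $\mathcal D_m=\operatorname{span}\{X_j:j\ne m\}$ is closed under brackets. We assume throughout:

- **$A_1$.** The density $p$ of $z$ is supported on a closed box $K\subset\mathcal Z$, where it agrees with a positive smooth function on $\mathbb R^d$.
- **$A_2$.** Near $\overline{\mathcal Z}$, the fields $X_m$ are real-analytic and pointwise linearly independent, with $X_mc=0$.
- **$A_3$.** If $m$ is separable, then $X_js_m=0$ for all $j\ne m$.

Locally, $A_3$ is only a choice of coordinates. For each separable $m$, Frobenius' theorem gives an analytic $s_m$ with $X_ms_m\neq0$ and $X_js_m=0$ for $j\neq m$. These functions and $c$ have independent differentials, so they extend to a chart.

### 3.2 Views and loss

A view applies all $M$ transformations, with independent parameters uniform on $[-\sigma,\sigma]$. The two views of pair $m$ start from the same $z$ and use the same order. They share the parameter of $t_m$ if $m\geq1$, and no others.

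The order may depend on $m$. Let $I_m$ index the transformations applied **before** $t_m$ in pair $m$. The *fixed order* $t_1\circ\dots\circ t_M$ has $I_m=\{m+1,\dots,M\}$.

An encoder $\phi=(\phi_0,\dots,\phi_M)$ has heads of dimensions $d_0$ and $d_1=\dots=d_M=1$. Its loss is
$$\mathcal L(\phi)=\lambda\sum_{m=0}^M\epsilon_m-H(\phi(\tilde z)),\qquad \epsilon_m=\mathbb E\,\big|\phi_m(\tilde z^m)-\phi_m(\tilde z'^m)\big|. \tag{3.1}$$
Here $\tilde z=\tilde z^0$, and $H$ is differential entropy, equal to $-\infty$ for laws without a density. This is the objective analysed by Eastwood et al., with their invariance weight restored.

We minimize over the class $\mathcal F$ of $C^2$ maps on $\mathcal Z$ that satisfy $\phi(\tilde z)\in[0,1]^d$ almost surely and have first and second derivatives bounded by $L$. The bound stops a head from imitating a style by oscillating ever faster in the content. We fix $L$ sufficiently large in terms of $p$, and put $V=\inf_{\mathcal F}\mathcal L$.

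Throughout, $\lambda\ge1$ and $\sigma\le\sigma_0$. The constants $\sigma_0$ and $C$ depend only on $p$, $K$, $L$ and the fields, and $C$ may change between occurrences. For small $\sigma_0$, views remain in $\mathcal Z$ and have density at most $C$.

### 3.3 Sharing exponents

**Definition 3.1.** The *sharing exponent* of a non-separable $m$ is $r_m=1$. For separable $m$, it is
$$r_m=1+\min\{k\ge1:\ X_jX_m^ks_m\not\equiv0\text{ for some }j\in I_m\},$$
where $\min\emptyset=\infty$. We also set $r_0=1$ and $\sigma^\infty=0$.

For separable $m$, the number $r_m-1$ is also the least $k$ for which some $\operatorname{ad}_{X_m}^kX_j$, $j\in I_m$, leaves $\mathcal D_m$. This follows by applying $\operatorname{ad}_X^kY=\sum_i(-1)^i\binom ki X^{k-i}YX^i$ to $s_m$. Thus $r_m$ does not depend on coordinates.

The exponent bounds the style mismatch within pair $m$. Let $m$ be separable, and let $R_u$ compose the flows in $I_m$ with parameters $u$. The Taylor coefficients of $\tau\mapsto s_m(t_m^\tau w)$ are $(X_m^ks_m)(w)/k!$, and those with $k\le r_m-2$ are invariant under $R_u$. Hence
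$$s_m(t_m^\tau R_uw)-s_m(t_m^\tau w)=\tau^{r_m-1}G(u,\tau,w), \tag{3.2}$$
where $G$ is analytic and vanishes at $u=0$. The left side is zero if $r_m=\infty$. Transformations applied after $t_m$ preserve $s_m$, so
$$|s_m(\tilde z^m)-s_m(\tilde z'^m)|\le C\sigma^{r_m}. \tag{3.3}$$
This bound is immediate for non-separable $m$.

> **Example 1.1 (continued).** Let $a$ be log-magnification and $b>0$ the blur variance in object units. Zoom is generated by $\partial_a$. Gaussian blur in pixel units is generated by $e^{-2a}\partial_b$, with small negative times meaning mild sharpening. Both are separable, and $r_{\rm zoom}=\infty$ in either order. We have $r_{\rm blur}=2$ if zoom comes first, and $r_{\rm blur}=\infty$ otherwise.

## 4 Identifiability Analysis

### 4.1 Exact invariance: Which orders avoid collapse?

**Theorem 4.1 (Exact sharing).** *For the fixed order $t_1\circ\dots\circ t_M$, the following are equivalent.*

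1. *Some $\phi\in\mathcal F$ has finite entropy and $\epsilon_0=\dots=\epsilon_M=0$.*
2. *For all $i<j$, the bracket $[X_i,X_j]$ is pointwise a multiple of $X_j$.*
3. *Every field has the form $X_m=a_m(c,s_1,\dots,s_m)\,\partial_{s_m}$.*
4. *$r_m=\infty$ for all $m\ge1$.*
5. *$r_m\ge3$ for all $m\ge1$.*

*Proof.* **Step 1.** Assume (1). By continuity, for $z\in K$ and small $u,\tau$,
$$\phi_m(t_j^uz)=\phi_m(z)\quad(j\ne m),\qquad \phi_i(t_i^\tau t_j^uz)=\phi_i(t_i^\tau z)\quad(1\le i<j).$$
Differentiating gives $X_j\phi_m=0$ and $X_jX_i\phi_i=0$. Thus, for $i<j$, both $X_j$ and $[X_i,X_j]$ annihilate every head other than $\phi_j$.

The Jacobian $D\phi$ is invertible on a dense subset of $K$. Otherwise an open set, which has positive probability, would be mapped to a null set, and the entropy would be $-\infty$. Where $D\phi$ is invertible, the common kernel of the $D\phi_m$, $m\ne j$, is a line. So $[X_i,X_j]\wedge X_j$ vanishes on $K$, and by analyticity on $\mathcal Z$. This proves (2).

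**Step 2.** Under (2) or (5), every index is separable. By $A_3$, we then have $X_m=a_m\partial_{s_m}$ with $a_m$ nowhere zero. For $i<j$,
$$[X_i,X_j]=a_i(\partial_{s_i}a_j)\partial_{s_j}-a_j(\partial_{s_j}a_i)\partial_{s_i},\qquad X_jX_is_i=a_j\partial_{s_j}a_i .$$
Either condition therefore gives $\partial_{s_j}a_i=0$, which is (3).

Under (3), all indices are separable and $X_m^ks_m$ depends only on $(c,s_1,\dots,s_m)$. This gives (4), and hence (5). Finally, (4) and (3.3) show that the identity encoder satisfies (1). ∎

Condition (2) says that each transformation carries the orbits of any earlier one to other such orbits. It is weaker than commutativity and is not symmetric in $i$ and $j$. The theorem also shows that, with one common order, **the smallest style exponent is always $1$, $2$ or $\infty$**.

### 4.2 Approximate invariance: The cost of a bad order

At finite $\lambda$, an encoder can trade invariance for entropy. The next theorem gives the value of the best trade. Write $\log_+=\max(\log,0)$.

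**Theorem 4.2 (Optimal loss).** *For any choice of orders, let $\Lambda=\sum_{m=1}^M\log_+(\lambda\sigma^{r_m})$. Then*
$$\Lambda-C(1+\sigma\log\lambda)\ \le\ V\ \le\ \Lambda+C .$$
*In particular, $V=\Lambda+O(1)$ uniformly for $1\le\lambda\le e^{1/\sigma}$.*

The lower bound rests on a Poincaré inequality, proved in Appendix A. To state it, let $\ell(z)$ be the distance from $z$ to the complement of $K$. For each $m$ with $r_m<\infty$, choose an analytic function $b_m\not\equiv0$ as follows:

- For $m=0$, take $b_0=1$.
- For non-separable $m$, take $b_m=\det\big((X_l)_{l\ne m},[X_i,X_j]\big)$ in the style coordinates, with suitable $i,j\ne m$.
- For separable $m$, take $b_m=X_jX_m^{r_m-1}s_m$, with suitable $j\in I_m$.

**Lemma 4.3 (Poincaré inequality).** *There is a constant $C_1$ with the following property. Suppose that $r_m<\infty$, $\ell(z_0)\ge C_1\sigma$ and $0<\rho\le\min\{\ell(z_0),|b_m(z_0)|\}$. Let $B$ be the cube with centre $z_0$ and half-side $\rho^4/C_1$. For every $\phi\in\mathcal F$, there is a $C$-Lipschitz function $a$ of the content such that*
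$$\int_B|\phi_m(z)-a(c)|\,dz\le C\rho^{-C}\,\frac{\epsilon_m}{\sigma^{r_m}} .$$

*Proof of Theorem 4.2.* Put $\delta_m=1/\max\{1,\lambda\sigma^{r_m}\}$. Then $1/\lambda\le\delta_0\le\delta_m\le1$ and $\Lambda=-\sum_{m\ge1}\log\delta_m$.

**Step 1.** For the upper bound, take $\phi(z)=(c,\delta_1s_1,\dots,\delta_Ms_M)$. By (3.3), $\lambda\epsilon_m\le C$. The entropy is $H(\tilde z)-\Lambda\ge-C-\Lambda$.

**Step 2.** We partition the latent space into cells on which Lemma 4.3 applies. Let $\rho(z)$ be the minimum of $\ell(z)$ and all the $|b_m(z)|$. For a nonzero analytic function $b$, the function $\log|b|$ is locally integrable. Hence $\log\rho$ is integrable on $K$.

The exceptional cell $*=\{\ell<C_1\sigma\}\cup\{\rho=0\}$ contains $\tilde z$ with probability at most $C\sigma$. Split its complement into levels $2^{-n}\le\rho<2^{1-n}$, $n\geq1$. Level $n$ can be covered by at most $C2^{4dn}$ cubes of half-side $2^{-4n}/C_1$, centred at points of that level. Partition it into cells contained in these cubes.

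Let $J$ be the cell containing $\tilde z$, and let $N$ be its level, with $N=0$ on $*$. The density of $\tilde z$ is bounded, so $\mathbb EN\le C$. The Shannon entropy of $J$ therefore satisfies
$$H(J)\le H(N)+C(1+\mathbb EN)\le C .$$
Finally, let $\hat c$ be $c$ rounded to a grid of mesh $\delta_0$, so that $H(\hat c)\le-d_0\log\delta_0+C$.

**Step 3.** Fix $\phi\in\mathcal F$ with finite entropy, and put $E=1+\sigma\log\lambda$. We claim that, for all $m\ge0$,
$$H(\phi_m(\tilde z)\mid J,\hat c)\le d_m\log\delta_m+\tfrac12\lambda\epsilon_m+CE. \tag{4.1}$$
The left side is nonpositive, so we may assume $\delta_m<1$. Then $\epsilon_m/\sigma^{r_m}=\lambda\epsilon_m\delta_m$.

For a cell $j\ne*$ of level $n$ and positive probability, put $A_j=2^{Cn}/\Pr(J=j)$. Lemma 4.3 and $\delta_0\le\delta_m$ give
$$\mathbb E\big[\,|\phi_m(\tilde z)-a_j(\hat c)|\ \big|\ J=j\big]\le CA_j\delta_m(1+\lambda\epsilon_m).$$
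Any random vector $Y\in\mathbb R^k$ satisfies $H(Y)\le k\log\mathbb E|Y|+C_k$. Consequently,
$$H(\phi_m(\tilde z)\mid J=j,\hat c)\le d_m\big[\log\delta_m+\log A_j+\log(1+\lambda\epsilon_m)\big]+C .$$
On the cell $*$ we use the bound $0$, which costs at most $C\sigma\log\lambda$ after averaging. Step 2 bounds the average of $\log A_j$. Since $d_m\log(1+x)\le x/2+C$, the claim follows.

**Step 4.** Insert (4.1) into
$$H(\phi(\tilde z))\le H(J)+H(\hat c)+\sum_{m=0}^MH(\phi_m(\tilde z)\mid J,\hat c).$$
The two terms $d_0\log\delta_0$ cancel, leaving
$$\mathcal L(\phi)\ge\Lambda+\tfrac12\lambda\sum_m\epsilon_m-CE. \tag{4.2}$$
This proves the lower bound. ∎

We record a variant for later use. In Step 4, bound the term of one head $k\ge1$ by $H(\phi_k(\tilde z)\mid\hat c)$ instead of using (4.1). This gives
$$\mathcal L(\phi)\ge\Lambda+\log\delta_k-H(\phi_k(\tilde z)\mid\hat c)-CE. \tag{4.3}$$

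### 4.3 Style identifiability: What the minimizers keep

**Theorem 4.4 (Sharp thresholds and identifiability).** *Let $\sigma\to0$, with $\lambda\sigma\to\infty$ and $\sigma\log\lambda$ bounded. Let $\phi^\sigma\in\mathcal F$ satisfy $\mathcal L(\phi^\sigma)\le V+o(1)$. Then every subsequential $C^1$ limit has the form*
$$\phi(z)=\big(\psi_0(c),\psi_1(c,s_1),\dots,\psi_M(c,s_M)\big)\qquad\text{on }K,$$
*and the following hold.*

*(a) If $\lambda\sigma^{r_m}\to\infty$, then no head depends on $s_m$.*

*(b) If $\lambda\sigma^{r_m}$ is bounded, then $\partial\psi_m/\partial s_m\ne0$ almost everywhere.*

*(c) Suppose that $\lambda\sigma^{r_m}\to0$ for all $m\ge1$, and that the styles are independent given $c$. Then $\psi_0$ is injective on the interior of the content box. Each $\psi_m$ equals $F_m(s_m\mid c)$ or $1-F_m(s_m\mid c)$, where $F_m$ is the conditional distribution function of $s_m$.*

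Such limits exist by the Arzelà–Ascoli theorem.

*Proof.* **Step 1.** By (4.2) and the upper bound on $V$, we have $\lambda\epsilon_m\le C$. Let $\theta,\theta'$ be the parameters of pair $m$. Taylor expansion gives
$$\phi_m^\sigma(\tilde z^m)-\phi_m^\sigma(\tilde z'^m)=\sum_{j\ne m}(\theta_j-\theta_j')X_j\phi_m^\sigma(z)+O(\sigma^2).$$
Conditioning on $z,\theta_j,\theta'_j$ and applying Jensen's inequality yields $\mathbb E|X_j\phi^\sigma_m|\le C(\epsilon_m/\sigma+\sigma)\to0$ for $j\neq m$. Hence $\phi_0$ depends only on $c$, and for separable $m$, the head $\phi_m$ depends only on $(c,s_m)$.

If $\lambda\sigma^{r_m}\to\infty$, then $\epsilon_m/\sigma^{r_m}\to0$. By Lemma 4.3, $\phi_m$ depends only on $c$ near every interior point of $K$ where $b_m\ne0$. These points are dense, so $\nabla_s\phi_m=0$ on $K$. This applies to every non-separable $m$, and proves both the stated form and (a).

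**Step 2.** If $\lambda\sigma^{r_m}$ is bounded, then (4.3) bounds
$$-H(\phi_m^\sigma(\tilde z)\mid\hat c)=\mathrm{KL}\big(\operatorname{law}(\hat c,\phi^\sigma_m(\tilde z))\ \big\|\ \operatorname{law}(\hat c)\otimes\operatorname{Unif}[0,1]\big).$$
Since $\delta_0\to0$, we have $\hat c\to c$. Relative entropy is jointly lower semicontinuous under weak convergence, so $(c,\psi_m(c,s_m))$ has a density. The map $(c,s_m)\mapsto(c,\psi_m)$ sends its critical set to a null set. That set therefore has probability zero, which proves (b).

**Step 3.** For (c), we first show that $V\to0$. Following von Kügelgen et al. (2021) and Eastwood et al. (2023), we use the Darmois construction. Let $\Psi_0(c)$ list the successive conditional distribution functions of the content coordinates, and let $\Psi_m=F_m(s_m\mid c)$. Then $\Psi(z)$ is uniform on $[0,1]^d$.

By $A_1$, the defining integrals extend $\Psi$ to a smooth triangular map on $\mathbb R^d$ whose Jacobian has positive diagonal. We take $L$ large enough to bound its derivatives on $\mathcal Z$. Shrinking $\Psi$ by a factor $1-C\sigma$ about the centre of the cube gives an encoder in $\mathcal F$.

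This encoder has $\epsilon_0=0$ and, by (3.3), $\epsilon_m\le C\sigma^{r_m}$. Conditioning on the augmentation parameters and changing variables shows that its entropy is at least $-C\sigma$. Thus $V\to0$.

**Step 4.** It follows that $H(\phi^\sigma(\tilde z))\to0$, so $\phi(z)$ is uniform by lower semicontinuity. Lemma B.1 shows that $\psi_0$ is injective on the interior of the content box. Since $\phi_m$ is independent of $\phi_0$, it is uniform given $c$ for almost every $c$, and by continuity for every $c$.

Lemma B.1 in dimension one now gives $|\partial_{s_m}\psi_m|=p(s_m\mid c)$. The sign is constant by connectedness, and the range $[0,1]$ fixes the constant of integration. ∎

**Discussion of Theorem 4.4.** If the styles are also independent of the content, part (c) recovers each $s_m$ up to an invertible map, although pair $m$ need not share $s_m$. Suppose instead that $s_m=f_m(c,u_m)$, with independent noises and $f_m$ strictly increasing in $u_m$. Then $F_m(s_m\mid c)$ is the distribution function of $u_m$ evaluated at $u_m$. In this limit, the heads therefore recover the exogenous variables, as Eastwood et al. hypothesized.

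Part (a) limits how far adaptive tuning of $\lambda$ should go. Its proof shows that *any* encoders in $\mathcal F$ with $\epsilon_m=o(\sigma^{r_m})$ lose all style dependence in head $m$, however they were trained. At finite $\lambda$ the style may persist at small amplitude, but no read-out with bounded Lipschitz constant can use it in the limit.

> **Example 1.1 (continued).** Take independent latents and $\lambda=\sigma^{-\alpha}$. With zoom first, both styles are identified for $1<\alpha<2$. For $\alpha>2$, sharpness disappears from every head, and the optimal loss is $(\alpha-2)\log(1/\sigma)+O(1)$. With blur first, both styles are identified for every $\alpha>1$.

## 5 Consequences for Pipeline Design

### 5.1 Choosing an order: Apply the shared transformation first

Call style $m$ *safe* if $r_m=\infty$. Form a directed graph on the separable indices, with an edge $j\to m$, $j\neq m$, if $X_jX_m^ks_m\not\equiv0$ for some $k$.

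**Proposition 5.1.** *(a) If each pair $m$ applies $t_m$ first, then every separable style is safe. This choice maximizes all the exponents simultaneously.*

*(b) If all pairs use one order, the largest possible number of safe styles equals the largest size of an acyclic induced subgraph. Computing it is NP-hard, even for affine fields.*

*Proof.* In (a), $I_m$ is empty, while non-separable indices have exponent $1$ in every order.

In (b), an edge $j\to m$ into a safe style forces $t_j$ to follow $t_m$. Hence the safe styles induce an acyclic subgraph. Conversely, an acyclic set becomes safe if its members are applied first, in reverse topological order.

Every loopless directed graph arises from the fields $X_m=(1+\sum_{j\to m}s_j)\partial_{s_m}$. The problem therefore contains directed feedback vertex set, which is NP-hard (Karp, 1972). ∎

The rule in (a) requires no knowledge of the brackets and no additional views.

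### 5.2 Transformation groups: Only three finite thresholds

**Proposition 5.2.** *If the real span of $X_1,\dots,X_M$ is a Lie algebra, then $r_m\in\{1,2,3,\infty\}$. All four values occur.*

*Proof.* We use the argument behind Lie's classification of group actions on a line (see Olver, 1995). Let $m$ be separable, so that the other generators span a subalgebra. For $Y$ in the algebra, let $v_Y(t)$ be the coefficient of $X_m$ in $\exp(t\operatorname{ad}_{X_m})Y$. Then
$$v_Y'=v_{[X_m,Y]},\qquad v_{[Y,Z]}=v_Yv_Z'-v_Zv_Y' .$$
The second identity holds at $t=0$ by the subalgebra property. It holds for all $t$ because $\exp(t\operatorname{ad}_{X_m})$ is an automorphism.

Choose a nonzero $v$ in this finite-dimensional space with the largest vanishing order $n$ at $0$. If $n\ge1$, then $vv''-(v')^2$ belongs to the space and has order exactly $2n-2$. Thus $n\le2$. Since $r_m-1$ is the least vanishing order of $v_{X_j}$ over $j\in I_m$, the first claim follows.

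For the second, consider poses $\left(\begin{smallmatrix}\alpha&\beta\\ \gamma&\delta\end{smallmatrix}\right)\in SL_2(\mathbb R)$ near the identity. Horizontal shear $X$ adds the second row to the first. Vertical shear adds the first row to the second, and squeezing scales the rows by $e^{\pm u}$.

The bracket of the shears generates squeezing, so the squeeze has exponent $1$. Horizontal shear has style coordinate $s=\beta/\alpha$, with $Xs=\alpha^{-2}$ and $X^2s=-2\gamma\alpha^{-3}$. Its exponent is therefore $2$ if the squeeze precedes it, $3$ if only vertical shear precedes it, and $\infty$ if it comes first. ∎

## 6 Related Work

**Identifiability from augmented views.** Parameter sharing across views is due to Xiao et al. (2021). Eastwood et al. (2023), the closest work, add joint entropy and an identifiability proof that builds on von Kügelgen et al. (2021). The multi-view results of Yao et al. (2024, 2025) likewise begin with latents that are exactly shared. We determine when a pipeline produces such latents, and what is learned when it does not. The model of Eastwood et al. also includes perfect interventions, which ours does not.

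**Imperfect alignment.** Gilligan-Lee et al. (2026) bound the retention of factors that are preserved on only some augmentation draws. Zhao et al. (2026) find alignment weights above which a nuisance-free solution is locally optimal along a given nuisance channel. Our thresholds concern global minimizers, and they mark where a head loses the style it was designed to keep.

**Disentanglement and commutativity.** Higgins et al. (2018) define disentanglement through direct products of groups, and Bouchacourt et al. (2021) allow more general factorizations. Qiu (2022) shows that independent flows are the coordinate flows of a chart exactly when they commute. Parameter sharing asks for less, since a transformation may move its coordinate at a state-dependent speed. Theorem 4.1 gives the corresponding criterion.

**Geometric control.** The exponent $r_m$ adapts the notion of relative degree used in disturbance decoupling (Isidori, 1995). The case $r_m=1$ of Lemma 4.3 follows the familiar route from brackets to Poincaré inequalities (Jerison, 1986). For $r_m\ge2$, the unshared fields are integrable, and the missing direction must come from varying the shared parameter.

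## 7 Conclusion

The order of an augmentation pipeline determines one exponent per style. These exponents give the optimal loss and the invariance weight at which each style is lost. Applying the shared transformation first removes every such loss that reordering can remove.

Our results concern population objectives, scalar styles and weak analytic augmentations. They do not address discrete transformations or the representation before the projector, and we report no experiments. Multi-dimensional styles are a natural next case, since directions within one block may have different thresholds.

## References

- Bardes, A., Ponce, J., and LeCun, Y. (2022). VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*.
- Bouchacourt, D., Ibrahim, M., and Deny, S. (2021). Addressing the topological defects of disentanglement via distributed operators. arXiv:2102.05623.
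- Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Eastwood, C., von Kügelgen, J., Ericsson, L., Bouchacourt, D., Vincent, P., Schölkopf, B., and Ibrahim, M. (2023). Self-supervised disentanglement by leveraging structure in data augmentations. arXiv:2311.08815.
- Gilligan-Lee, C. M., Zjawin, B., and Sainz, A. B. (2026). Beyond content and style: Partially preserved factors in self-supervised learning from augmentations. arXiv:2612.34922.
- Higgins, I., et al. (2018). Towards a definition of disentangled representations. arXiv:1812.02230.
- Isidori, A. (1995). *Nonlinear Control Systems*, 3rd ed. Springer.
- Jerison, D. (1986). The Poincaré inequality for vector fields satisfying Hörmander's condition. *Duke Mathematical Journal*, 53.
- Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
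- Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.
- Qiu, F. (2022). Commutativity and disentanglement from the manifold perspective. arXiv:2210.07857.
- von Kügelgen, J., et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- Xiao, T., Wang, X., Efros, A. A., and Darrell, T. (2021). What should not be contrastive in contrastive learning. *ICLR*.
- Yao, D., et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
- Yao, D., Rancati, D., Cadei, R., Fumero, M., and Locatello, F. (2025). Unifying causal representation learning with the invariance principle. *ICLR*.
- Zhao, R., Chen, Y., Zhang, J., Zou, Z., and Che, T. (2026). Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.
- Zimmermann, R. S., et al. (2021). Contrastive learning inverts the data generating process. *ICML*.

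## Appendix A: Proof of Lemma 4.3

Write $g=\phi_m$, $\epsilon=\epsilon_m$ and $r=r_m$. Let $\kappa>0$ be a small constant. The radii below are chosen in the order in which they appear, and $C_1$ is chosen last.

**Step 1: Separating the transformations.** Let $C_0\sigma$ bound the displacement caused by any composition $R$ of at most $M$ flows with times in $[-\sigma,\sigma]$. Let $\|\cdot\|_k$ be the $L^1$ norm on $\{z\in K:\ell(z)\ge kC_0\sigma\}$. Changing variables gives
$$\|F\circ R\|_{k+1}\le C\|F\|_k,\qquad\|F\|_{k+1}\le C\|F\circ R\|_k .$$

Suppose that $\mathbb E\|g\circ t_j^\theta\circ R-g\circ S\|_k\le\eta$, where $\theta$ is uniform on $[-\sigma,\sigma]$ and independent of the random compositions $(R,S)$. We claim that
$$\sup_{|u|\le\sigma}\|g\circ t_j^u-g\|_{k+2}\le C\eta. \tag{A.1}$$
For an independent copy $\theta''$, the triangle inequality and a change of variables give $\mathbb E\|g\circ t_j^\theta-g\circ t_j^{\theta''}\|_{k+1}\le C\eta$. If $|v|,|v+u|\le\sigma$, then
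$$\|g\circ t_j^u-g\|_{k+2}\le C\|g\circ t_j^{v+u}-g\circ t_j^{\theta''}\|_{k+1}+C\|g\circ t_j^v-g\circ t_j^{\theta''}\|_{k+1}.$$
The admissible $v$ form an interval of length at least $\sigma$. Averaging over $v$ and $\theta''$ proves (A.1).

Since $p$ is bounded below on $K$, the two views of pair $m$ give an expected $\|\cdot\|_0$-discrepancy of at most $C\epsilon$. If the last transformation is unshared, (A.1) applies to it. We may then delete it from both views, at the cost of $C\epsilon$ and an increase of $k$ by three.

Repeat until $t_m$ is last, or until nothing remains if $m=0$. For $m\geq1$, condition on the shared parameter $\tau$ and continue with $g\circ t_m^\tau$ in place of $g$.

For $j\in I_m$, let $Y_j$ be the field with flow $e^{uY_j}=t_m^\tau\circ t_j^u\circ t_m^{-\tau}$. For the other $j\ne m$, let $Y_j=X_j$. We have obtained a function $\eta(\tau)$ with $\mathbb E\eta(\tau)\le C\epsilon$ such that
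$$\sup_{|u|\le\sigma}\|g\circ e^{uY_j}-g\|_{L^1(\ell\ge C\sigma)}\le\eta(\tau)\qquad(j\ne m).$$

Now let $W$ be a product of at most $M+2$ such flows, with times of size at most $\kappa\rho$. Split it into at most $C/\sigma$ steps of duration at most $\sigma$. All paths starting in $B$ stay within $\rho/2$ of $z_0$, where $\ell\ge C_1\sigma/2$. The partial products have Jacobians bounded above and below. Telescoping therefore gives
$$\int_B|g\circ W-g|\le C\eta(\tau)/\sigma. \tag{A.2}$$

**Step 2: The case $r=1$.** If $m=0$, put $W_u=\prod_le^{u_lX_l}$. The Jacobian determinant of $u\mapsto s(W_uz)$ at $0$ is bounded away from zero.

If $m$ is non-separable, choose $|\tau|\le\kappa\rho\sigma$ with $\eta(\tau)\le C\epsilon/\rho$. With $v=\kappa\rho$ and the indices $i,j$ from $b_m$, put
$$W_u=\Big(\prod_{l\ne m}e^{u_lY_l}\Big)\circ e^{-vY_i}\circ e^{u_mY_j}\circ e^{vY_i}.$$
Then $W_0$ is the identity, and the derivative in $u_m$ at $0$ is $Y_j+v[Y_i,Y_j]+O(v^2)$. The Jacobian determinant at $0$ is thus $\pm vb_m(z)+O(v^2+v|\tau|)$. For $z\in B$, its magnitude is at least $\rho^2/C$.

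In both cases, the first and second derivatives of $u\mapsto s(W_uz)$ are bounded, so its least singular value at $0$ is at least $\rho^2/C$. By the quantitative inverse function theorem, the image of $\{|u|\le\rho^2/C\}$ contains a ball of radius $\rho^4/C$ about $s(z)$. For large $C_1$, this ball contains the style projection $B_s$ of $B$. The area formula and (A.2) give
$$\int_B\int_{B_s}|g(c,s')-g(z)|\,ds'\,dz\le\frac{C\epsilon}{\rho\sigma}.$$
The lemma follows by taking $a(c)$ to be the average of $g(c,\cdot)$ over $B_s$.

**Step 3: The case $2\le r<\infty$.** Write $z=(c,s_m,y)$, where $y$ collects the other styles. Put
$$W_{u,\tau}=\prod_{j\notin I_m\cup\{m\}}e^{u_jY_j}\circ\prod_{j\in I_m}e^{u_jY_j},\qquad u\in\mathbb R^{M-1},$$
with the second product ordered so that it equals $t_m^\tau R_ut_m^{-\tau}$.

The fields $X_j$, $j\ne m$, span the $y$-directions. We can therefore use $y'=y(W_{u,\tau}z)$ as a coordinate in place of $u$, on a neighbourhood whose size is uniform in $z\in K$ and small $\tau$. By (3.2),
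$$W_{u,\tau}z=\big(c,\ s_m+\tau^{r-1}\Gamma(y',\tau,z),\ y'\big).$$
Here $\Gamma$ has bounded first and second derivatives and vanishes at $y'=y$. For the index $j$ defining $b_m$, we have $\partial_{u_j}G(0,0,z)=b_m(z)/(r-1)!$. Hence $|\nabla_{y'}\Gamma(y_0,0,z_0)|\ge\rho/C$.

Move from $y_0$ along this gradient by a sufficiently small multiple of $\rho$. Around the resulting point there is a ball $U$ of radius $\rho^2/C$ such that $|u|\le\kappa\rho$ and $\Gamma\ge\gamma:=\rho^2/C$ whenever
$$y'\in U,\qquad z\in B,\qquad 0\le\tau\le\tau_*:=\rho^2\sigma/C .$$

For these $y'$ and $z$, the map $\tau\mapsto\tau^{r-1}\Gamma$ covers $[0,h]$, where $h=\gamma\tau_*^{r-1}$. Its derivative has magnitude at most $C\sigma^{r-2}$. Apply the area formula to this map, change variables from $y'$ to $u$, and use (A.2). We obtain
$$\int_B\int_U\int_0^h|g(c,s_m+e,y')-g(z)|\,de\,dy'\,dz\le C\sigma^{r-2}\int_0^\sigma\frac{\eta(\tau)}\sigma\,d\tau\le C\sigma^{r-2}\epsilon. \tag{A.3}$$

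Choose a smooth probability density $\chi$ supported in $[0,h]$, with $\chi\le C/h$ and $|\chi'|\le C/h^2$. Define
$$\bar g(c,s_m)=\frac1{|U|}\int_U\int g(c,s_m+e,y')\chi(e)\,de\,dy' .$$
When differentiating in $s_m$, move the derivative onto $\chi$ and subtract $g(z)$, using $\int\chi'=0$. Then (A.3) gives
$$\int_B|g-\bar g|\le\frac{C\sigma^{r-2}\epsilon}{h|U|},\qquad\int_B|\partial_{s_m}\bar g|\le\frac{C\sigma^{r-2}\epsilon}{h^2|U|}.$$
Since $h\ge\rho^{2r}\sigma^{r-1}/C$, both bounds are at most $C\rho^{-C}\epsilon/\sigma^r$.

Take $a(c)=\bar g(c,s_m(z_0))$. This is an average of $g(c,\cdot)$ against a fixed probability measure, so it is $C$-Lipschitz. Integrating $\partial_{s_m}\bar g$ along $s_m$ completes the proof. ∎

## Appendix B: Uniformizing Maps of a Box

Earlier identifiability proofs obtain invertibility from Zimmermann et al. (2021, Prop. 5). We use the following statement for domains with boundary.

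**Lemma B.1.** *Let $q$ be a positive continuous density on a closed box $Q\subset\mathbb R^n$. Suppose that $\psi$ is $C^1$ near $Q$ and maps $q$ to the uniform law on $[0,1]^n$. Then $|\det D\psi|=q$ on $Q$, and $\psi$ is injective on the interior of $Q$.*

*Proof.* Comparing supports gives $\psi(Q)=[0,1]^n$. For compact $S\subset Q$,
$$\int_Sq\le|\psi(S)|\le\int_S|\det D\psi| .$$
Thus $\psi$ is a local diffeomorphism, and $w=q/|\det D\psi|$ is continuous with values in $[w_0,1]$ for some $w_0>0$. By the area formula,
$$\sum_{z\in Q:\ \psi(z)=y}w(z)=1\qquad\text{for almost every }y\in[0,1]^n. \tag{B.1}$$

Any preimage of a vertex of the cube is a vertex of $Q$. Otherwise it lies inside a segment of $Q$ along which every component of $\psi$ has an extremum, making $D\psi$ singular. Both boxes have $2^n$ vertices, so each vertex of the cube has exactly one preimage. By compactness and local injectivity, so do all nearby points of the cube. By (B.1), the closed set $\{w=1\}$ is therefore nonempty.

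This set is also open in $Q$. Near any of its points we have $w>1-w_0$, so (B.1) almost everywhere leaves no room for a second preimage. Hence $w=1$ almost everywhere nearby, and by continuity everywhere nearby.

Since $Q$ is connected, $w\equiv1$. If two interior points had the same image, the sum in (B.1) would be at least $2$ on an open set, which is impossible. ∎
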